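# Sharp Bias Rates and Global Phase Transitions in Gaussian Mixtures under Variance Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** An equal-weight mixture of $K$ Gaussians with variance $\sigma^2$ is fitted by maximum likelihood with variance $\tau^2=\rho^2\sigma^2$. Serov, Balanov and Bendory described the resulting phase diagram through one-sided bounds and a local stability criterion. We determine the bias of every global population minimizer up to constant factors, uniformly in $\tau\ge0$. The result covers all configurations of distinct means at high signal-to-noise ratio (SNR), almost all configurations at low SNR, and affinely independent configurations at every SNR. Three further phenomena appear. At low SNR, generic means are recovered exactly when $|1-\rho^2|=o(\mathrm{SNR})$, whereas for even $K$ the worst case requires precision of order $\mathrm{SNR}^{K/2}$. At high SNR, the bias is asymptotically a sum of explicit pair interactions, and its exponent changes form at $\rho^2=2$. Finally, for generic means and $K\ge3$, the global minimizer collapses discontinuously, strictly after the local stability threshold.

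## 1 Introduction

### 1.1 Problem description

Gaussian mixture models are often fitted with a noise variance that is fixed in advance and only approximately correct. Consider observations

$$Y=X+\sigma Z,\qquad X\sim\mathrm{Unif}\{\mu_1^\star,\dots,\mu_K^\star\},\qquad Z\sim\mathcal N(0,I_d),$$

where $X$ and $Z$ are independent and the means are distinct. If the likelihood uses a variance $\tau^2\ne\sigma^2$, the fitted means are in general biased even with infinite data. This paper addresses the following question:

> *How large is this bias, as a joint function of the true and the fitted variance?*

### 1.2 Estimation under variance misspecification

Let $p_{\mu,\tau}$ be the equal-weight mixture of the laws $\mathcal N(\mu_k,\tau^2I_d)$, and let $\hat\mu$ be any global minimizer of

$$\mathcal L_\tau(\mu)=-\mathbb E\log p_{\mu,\tau}(Y).$$

Write

$$\mathrm{Err}=\min_{\pi\in S_K}\|\hat\mu-\pi\cdot\mu^\star\|_F,\qquad \rho=\frac\tau\sigma,\qquad \delta=\sigma^2-\tau^2,\qquad \Delta=\min_{k\ne j}\|\mu_k^\star-\mu_j^\star\|.$$

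The phase diagram of Serov, Balanov and Bendory [1, Theorem 1.1] rests on three results.

- For each fixed $\rho<1$, $\mathrm{Err}^2\ge C_\rho\sigma^2$ once $\sigma\ge\sigma_0(\rho)$. The dependence on $\rho$ is unspecified [1, Theorem 3.5].
- For $\rho\le1$ and $\sigma\to0$, $\mathrm{Err}^2\le e^{-(1/8-o(1))\Delta^2/\sigma^2}$ [1, Proposition 3.8].
- The collapsed configuration, with all means at the mixture center, becomes locally stable at $\tau^2=\sigma^2+\lambda_1$. Here $\lambda_1$ is the top eigenvalue of $\mathrm{Cov}(X)$ [1, Proposition 3.1].

We replace these by matching bounds and global statements. Define

$$
B(\sigma,\tau)=
\begin{cases}
\sqrt\delta, & \sigma\ge1,\ \delta\ge1,\\[2pt]
\min(|\delta|,1), & \sigma\ge1,\ \delta<1,\\[2pt]
\dfrac{|1-\rho^2|\,\sigma^3}{(\sigma+2-\rho^2)^2}\,\exp\Big(-\dfrac{\Delta^2}{8\sigma^2}\Big), & \sigma<1,\ \rho^2\le2,\\[8pt]
\Big(\sigma+1-\dfrac2{\rho^2}\Big)\exp\Big(-\dfrac{\Delta^2(\tau^2-\sigma^2)}{2\tau^4}\Big), & \sigma<1,\ \rho^2>2.
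\end{cases}
\tag{1.1}
$$

**Theorem 1.1 (Informal theorem: sharp phase diagram).**

1. *Size of the bias.* Uniformly in $\tau\ge0$, $\mathrm{Err}\asymp B(\sigma,\tau)$. This holds at high SNR for every $\mu^\star$ and at low SNR for almost every $\mu^\star$. It holds at every SNR if the means are affinely independent.
2. *Calibration at low SNR.* For almost every $\mu^\star$, the bias vanishes if and only if $|1-\rho^2|=o(\mathrm{SNR})$. For every $\mu^\star$, the condition $|1-\rho^2|=o(\mathrm{SNR}^{K/2})$ is sufficient. For even $K$ and $d>K/2$, this exponent is optimal.
3. *Collapse.* There is a single threshold $\rho_c$ for global collapse. For $K\ge3$ and almost every $\mu^\star$, it strictly exceeds the local threshold, and the minimizer jumps there. At low SNR, with an explicit constant $\Lambda$,
$$\rho_c^2=1+\frac{\lambda_1}{\sigma^2}+\frac{\Lambda+o(1)}{18\,\sigma^6}.$$

Section 3 gives the formal statements.

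### 1.3 Hard assignment and $k$-means

The endpoint $\tau=0$ is population $k$-means, and our bounds include it. For every configuration of distinct means they give $\mathrm{Err}^2\asymp\sigma^2$ at low SNR and

$$\mathrm{Err}^2\asymp\sigma^6e^{-\Delta^2/(4\sigma^2)}$$

at high SNR. This exponent is twice the one in the general bound of [1]. The rate was computed for $K=2$ in [1, Corollary 5.2]. We do not need the compactness and uniqueness assumption of [1].

### 1.4 Related work

White [2] identifies the target of a misspecified likelihood as a Kullback–Leibler projection. Dwivedi et al. [3] study EM for misspecified mixtures. The closest work is [1].

The eigenvalue threshold is the first critical temperature of deterministic annealing [4]. A recent treatment of it, with a cruder global statement, is in [5]. Our elementary upper bound on the collapse threshold uses the Jensen certificate familiar from nonparametric maximum likelihood [6]. The corresponding sub-Gaussian constant also governs the zero-rate boundary in rate–distortion theory [7]. What we add for equal weights is the strict gap between the local and global thresholds, together with its exact size at low SNR.

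At low SNR we use the expansion of the likelihood into successive moment-matching problems, due to Bandeira, Niles-Weed and Rigollet [8] and Katsevich and Bandeira [9]. We also use coordinates adapted to these moments, following Fan, Sun, Wang and Wu [10]. We carry $\delta$, of either sign, through the expansion and show that genericity cannot be dropped. Recovering moments with Hermite polynomials is standard; see [11].

## 2 Preliminaries and theoretical framework

**Notation.** Fix $K\ge2$, $d\ge1$ and $\mu^\star$. Unless stated otherwise, the constants $c,C$ and those implicit in $O$, $\lesssim$ and $\asymp$ depend only on these. Norms are Euclidean or Frobenius, and $\operatorname{avg}_k=K^{-1}\sum_k$.

### 2.1 Gaussian mixture model

By translation we assume $\mathbb EX=0$. For a configuration $\mu$, put

$$\bar\mu=\operatorname{avg}_k\mu_k,\qquad S(\mu)=\operatorname{avg}_k(\mu_k-\bar\mu)^{\otimes2},\qquad T(\mu)=\operatorname{avg}_k(\mu_k-\bar\mu)^{\otimes3}.$$

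Let $\Sigma=S(\mu^\star)$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Set

$$T^\star=T(\mu^\star),\qquad R=\max_k\|\mu_k^\star\|,\qquad q=\min(d,K-1),\qquad \mathrm{SNR}=\frac{\operatorname{tr}\Sigma}{\sigma^2}.$$

### 2.2 Estimation objectives

For $\tau>0$, the objective $\mathcal L_\tau$ has the same minimizers as

$$F_\tau(\mu)=-2\tau^2\,\mathbb E\log\sum_ke^{-\|Y-\mu_k\|^2/(2\tau^2)}.$$

For $\tau=0$ we minimize $F_0(\mu)=\mathbb E\min_k\|Y-\mu_k\|^2$. Then

$$F_0-2\tau^2\log K\le F_\tau\le F_0.\tag{2.1}$$

Minimizers exist by Lemma A.1, and all statements apply to every minimizer $\hat\mu$. For $\tau=\sigma$ the minimizers are the permutations of $\mu^\star$, since Gaussian convolution is injective.

We write $\mathcal E(\mu)=\mathcal L_\tau(\mu)-\mathcal L_\tau(0)$. Let $\gamma_k(y)\propto e^{-\|y-\mu_k\|^2/(2\tau^2)}$ be the responsibilities. For $\tau=0$ and distinct $\mu_k$, they are the Voronoi indicators. The stationarity equations are $g(\mu)=0$, where

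$$g_k(\mu)=K\,\mathbb E\big[\gamma_k(Y)(Y-\mu_k)\big].$$

### 2.3 Regular configurations

Let $m_j(\mu)=\operatorname{avg}_k\mu_k^{\otimes j}$ and $M_j=(m_1,\dots,m_j)$.

**Definition 2.1 (Regularity).** A configuration $\mu^\star$ of distinct means is *regular* if the following holds for every $j\le K$. Near $M_j(\mu^\star)$, the image $M_j((\mathbb R^d)^K)$ is a smooth submanifold $N_j$, and $dM_j(\mu^\star)$ maps onto its tangent space.

**Proposition 2.2 (Regularity is generic).** All configurations outside a proper algebraic subset of $(\mathbb R^d)^K$ are regular. So are all affinely independent configurations, and all configurations of distinct means when $d=1$.

The proof is in Appendix A.4.

## 3 Component mean estimation under variance misspecification

### 3.1 Over-smoothed regime

Let $E$ be the top eigenspace of $\Sigma$, and define

$$\Lambda=\max\left\{\frac{\langle T^\star,T(x)\rangle^2}{\operatorname{tr}S(x)\,\|S(x)\|^2}:\ x\in E^K,\ \bar x=0,\ x\ne0\right\}.$$

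For $K\ge3$, we have $\Lambda>0$ whenever $\mathbb E\langle X,v\rangle^3\neq0$ for some $v\in E$. This holds for almost every configuration.

**Theorem 3.1 (Global collapse threshold).** For each $\sigma>0$ there is $\tau_c=\rho_c\sigma$ with

$$\sigma^2+\lambda_1\le\tau_c^2\le\sigma^2+R^2$$

such that $0$ is a global minimizer exactly when $\tau\ge\tau_c$. It is the only one when $\tau>\tau_c$. Moreover:

1. If $\Lambda>0$, then for every $\sigma$ we have $\tau_c^2>\sigma^2+\lambda_1$ and $\liminf_{\tau\uparrow\tau_c}\|\hat\mu\|>0$.
2. As $\sigma\to\infty$, $\ \tau_c^2=\sigma^2+\lambda_1+(\Lambda+o(1))/(18\sigma^4)$.

When $\Lambda>0$, the proof shows that $0$ is not a local minimum at $\tau^2=\sigma^2+\lambda_1$. The equality case of [1, Proposition 3.1 and Corollary 3.4] must therefore be excluded for such configurations.

**Corollary 3.2 (Explicit cases).** If $K=2$, then $\rho_c^2=1+\mathrm{SNR}$. If $E$ is spanned by a unit vector $v$, then

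$$\Lambda=\frac{(K-2)^2}{K-1}\big(\mathbb E\langle X,v\rangle^3\big)^2.$$

For a regular simplex, as $\mathrm{SNR}\to0$,

$$\rho_c^2=1+\frac{\mathrm{SNR}}{K-1}+\frac{(K-2)^2+o(1)}{18(K-1)^3}\,\mathrm{SNR}^3.$$

Both results are proved in Appendix B.1.

### 3.2 Low-SNR regime

At low SNR the relevant parameter is the difference $\delta=\sigma^2-\tau^2$.

**Theorem 3.3 (Low-SNR bias).**

1. Let $\sigma\to\infty$ with $\delta\ge-R^2$ and $\delta=o(\sigma^2)$. Then $\|\operatorname{avg}_k\hat\mu_k\|^2=o(1+|\delta|)$, and the ordered eigenvalues of $S(\hat\mu)$ satisfy
$$\lambda_i(S(\hat\mu))=(\lambda_i+\delta)_++o(1+|\delta|),\qquad i\le q.$$
If also $\delta\to\infty$, then $\mathrm{Err}^2=(1+o(1))Kq\,\delta$.
2. Fix $\eta>0$. For all large $\sigma$, we have $\mathrm{Err}\asymp\sqrt\delta$ uniformly over $\delta\ge\eta$, and $\mathrm{Err}\asymp1$ uniformly over $\delta\le-\eta$. Here the constants may depend on $\eta$.
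3. There is $\delta_0>0$ such that $\mathrm{Err}\gtrsim|\delta|$ for $|\delta|\le\delta_0$ and all large $\sigma$. If $\mu^\star$ is regular, the minimizer in this range is unique up to permutation, and for a fixed $V\neq0$,
$$\hat\mu=\mu^\star+\delta V+O\big(\delta^2+|\delta|\sigma^{-2}\big).$$

The proof is in Appendix B.2. Part 1 has the form of reverse water-filling: under over-smoothing, the principal directions collapse one after another.

Regularity cannot be removed from part 3. The next theorem, proved in Appendix B.3, quantifies the failure. For $x\in\mathbb R^K$, let $h_j(x)$ be the minimum of $\operatorname{avg}_kP(x_k)^2$ over monic polynomials $P$ of degree $j$.

**Theorem 3.4 (Required precision of the variance).** Let $\sigma\to\infty$ with $\rho=\rho(\sigma)$.

1. If $\mu^\star$ is regular, then $\mathrm{Err}\to0$ if and only if $|1-\rho^2|=o(\mathrm{SNR})$.
2. For every $\mu^\star$, the condition $|1-\rho^2|=o(\mathrm{SNR}^{K/2})$ implies $\mathrm{Err}\to0$.
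3. Let $K\ge4$, $j=\lfloor K/2\rfloor$ and $d\ge K-j+1$. Suppose that the means are collinear, say $\mu^\star_k=(x_k^\star,0)$. If $1-\rho^2\sim t\sigma^{-2j}$ with $t>h_j(x^\star)/j!$, then $\liminf\mathrm{Err}>0$.

For example, ten means fitted on the real line tolerate any relative variance error $o(\mathrm{SNR})$. The same means placed on a line in $\mathbb R^6$ are not recovered under an error of order $\mathrm{SNR}^5$.

### 3.3 High-SNR regime

For $D>0$ and $\xi\sim\mathcal N(D/2,\sigma^2)$, define the pair interaction

$$f(D)=\mathbb E\Big[\xi\tanh\frac{D\xi}{2\tau^2}\Big]-\frac D2.$$

At $\tau=0$ this means $\mathbb E|\xi|-D/2$. Put $\Delta_{kj}=\|\mu_k^\star-\mu_j^\star\|$.

**Theorem 3.5 (High-SNR bias).** If $s=\max(\sigma,\tau)$ is small enough, then after relabeling

$$\hat\mu_k-\mu_k^\star=\sum_{j\ne k}f(\Delta_{kj})\frac{\mu_k^\star-\mu_j^\star}{\Delta_{kj}}+O\big(e^{-c/s^2}B(\sigma,\tau)\big).\tag{3.1}$$

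Moreover, $\mathrm{Err}\asymp B(\sigma,\tau)$ for all small $\sigma$ and all $\tau\ge0$.

The proof is in Appendix B.4. The function $f$ has the sign of $1-\rho$. Thus under-smoothing pushes neighboring means apart, and over-smoothing pulls them together. Apart from the zero at $\rho=1$, the exponential rate does not depend on $\rho$ until $\rho^2=2$.

### 3.4 The full phase diagram

**Theorem 3.6 (Two-sided bias law).** There are $0<\sigma_0<\sigma_1$ such that

$$c\,B(\sigma,\tau)\le\mathrm{Err}\le C\,B(\sigma,\tau)\qquad\text{for all }\tau\ge0$$

in each of the following cases:

1. $\sigma\le\sigma_0$;
2. $\sigma\ge\sigma_1$ and $\mu^\star$ is regular;
3. $\sigma>0$ is arbitrary and the means are affinely independent.

For regular $\mu^\star$, the upper bound holds for every $\sigma>0$.

The proof is in Appendix B.5.

## 4 Discussion and outlook

For generic means at low SNR, the whole passage from collapse through recovery to drift takes place in a window $|1-\rho^2|=O(\mathrm{SNR})$. Low-dimensional configurations can be far more sensitive. The fit uses the empty directions to absorb the missing variance, and this changes its high-order moments along the signal.

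**Future work.** Our constants depend on $K$, $d$ and $\mu^\star$, and we do not compute the leading low-SNR constant for fixed $\rho<1$. At intermediate SNR, the lower bound is proved only for affinely independent means. For odd $K$, Theorem 3.4 leaves a gap between the exponents $(K-1)/2$ and $K/2$. We also do not classify the bias of all non-regular configurations for small $\delta$.

## Appendix A. Preliminaries

### A.1 Existence and limits of minimizers

**Lemma A.1.** Consider data $b_nX+\sigma_nZ$ and fitted scales $\tau_n\ge0$, where $(b_n,\sigma_n,\tau_n)\to(b,\sigma,\tau)$ and $\sigma+\tau>0$. The limiting objective has a minimizer. Any sequence of minimizers is bounded, and its limit points minimize the limiting objective.

*Proof.* Take a sequence of minimizers, or a minimizing sequence for fixed parameters. Pass to a subsequence along which each mean converges or escapes to infinity. By (2.1) and comparison with $\mu=0$, at least one mean converges.

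That mean provides an integrable envelope for the integrand of $F_{\tau_n}$. The values therefore converge to the limiting objective computed with the surviving means only. This limit is at most the infimum over all $K$-tuples.

If a mean had escaped, reinserting it at a new finite point would strictly lower the objective. For $\tau>0$ the decrease is pointwise. For $\tau=0$ it follows because the data have full support. Hence no mean escapes. ∎

Measuring lengths in units of $\sigma$ gives a consequence that we use repeatedly. If $\sigma\to\infty$ and $\rho\to\rho_0<\infty$, then $\hat\mu/\sigma$ is bounded. Its limit points are minimizers for $\mathcal N(0,I_d)$ data at fitted scale $\rho_0$. In particular,

$$\hat\mu/\sigma\to0\qquad\text{if }\sigma\to\infty\text{ and }\rho\to1.\tag{A.1}$$

### A.2 Expansion at the collapsed configuration

**Lemma A.2.** With $S=S(\mu)$ and $T=T(\mu)$,

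$$\tau^4\mathcal E(\mu)=\frac{\tau^2}2\|\bar\mu\|^2-\frac12\langle S,\Sigma+\delta I\rangle-\frac{\langle T^\star,T\rangle}{6\tau^2}+\mathcal R.\tag{A.2}$$

As $\mu\to0$, we have $\mathcal R=O(\|\mu\|^4)$, locally uniformly in $\sigma,\tau>0$. If instead $\sigma\to\infty$, $\rho\to1$ and $\mu/\sigma\to0$, then

$$\mathcal R=\tfrac14\|S\|^2+o\big(\tau^2\|\bar\mu\|^2+\|S\|^2\big).$$

*Proof.* Put $a=\mu/\tau$, $W=Y/\tau$, $\ell_k=\langle W,a_k\rangle$ and $v_k=\|a_k\|^2$. Then

$$\mathcal E=-\mathbb E\log\operatorname{avg}_ke^{\ell_k-v_k/2}.$$

On $\|a\|\le1$, each derivative of the logarithm in $a$ is bounded by a polynomial in $\|W\|$. We may therefore expand it in cumulants with respect to a uniform index $k$, collect terms by degree in $a$, and take expectations.

The terms of degree at most three are

$$\operatorname{avg}\ell-\tfrac12\operatorname{avg}v+\tfrac12\operatorname{Var}\ell-\tfrac12\operatorname{Cov}(\ell,v)+\tfrac16\operatorname{cum}_3(\ell).$$

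Since $\mathbb EW=0$, $\mathbb EW^{\otimes2}=I+(\Sigma+\delta I)/\tau^2$ and $\mathbb EW^{\otimes3}=T^\star/\tau^3$, they give (A.2).

The term of degree four is

$$\tfrac18\operatorname{Var}v-\tfrac14\operatorname{cum}(\ell,\ell,v)+\tfrac1{24}\operatorname{cum}_4(\ell).$$

For standard Gaussian $W$ and $\bar a=0$, its expectation equals

$$\big(\tfrac18-\tfrac14+\tfrac18\big)\operatorname{Var}v-\tfrac14\|S(a)\|^2=-\tfrac14\|S(a)\|^2.$$

A nonzero $\bar a$ changes this by $O(\|\bar a\|\|a\|^3)$. In the second regime the moments of $W$ converge to the standard Gaussian ones, so all remaining errors are $o(\|a\|^4)$. Both errors are $o(\|\bar a\|^2+\|S(a)\|^2)$, because $\|a\|^4\lesssim\|\bar a\|^4+\|S(a)\|^2$. ∎

### A.3 Moment expansion with a variance defect

Put $\varepsilon=1/\tau$ and $W=\varepsilon X+\sqrt{1+\delta\varepsilon^2}\,Z$. Then

$$\mathcal E=-\mathbb E\log\operatorname{avg}_k\exp\big(\varepsilon\langle W,\mu_k\rangle-\varepsilon^2\|\mu_k\|^2/2\big).$$

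This expression is smooth in $(\mu,\delta,\varepsilon)$ on $\{\delta\varepsilon^2>-1\}$ and even in $\varepsilon$. Write its Taylor series as $\sum_{j\ge1}\varepsilon^{2j}Q_j(\mu,\delta)$. The remainders are uniform for bounded $(\mu,\delta)$.

Define symmetric tensors $m_j^\delta$ by

$$\sum_j\frac{\langle m_j^\delta,v^{\otimes j}\rangle}{j!}=e^{\delta\|v\|^2/2}\,\mathbb Ee^{\langle v,X\rangle}.$$

Thus $m_j^0=m_j(\mu^\star)$, $m_1^\delta=0$ and $m_2^\delta=\Sigma+\delta I$. The next lemma adapts the expansion of [8, 9].

**Lemma A.3.** The coefficient $Q_j$ is a polynomial in $M_j(\mu)$ and $\delta$. If $m_i(\mu)=m_i^\delta$ for all $i<j$, then

$$Q_j(\mu,\delta)=\frac{\|m_j(\mu)-m_j^\delta\|^2}{2\cdot j!}+c_j(\delta),$$

where $c_j$ does not depend on $\mu$.

*Proof.* Let $H_n$ be the Hermite tensors. Consider the formal series

$$A=1+\sum_{n\ge1}\frac{\varepsilon^n}{n!}\langle m_n(\mu),H_n(Z)\rangle,$$

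and let $A^\delta$ be the same series with $m_n^\delta$ in place of $m_n(\mu)$. The Hermite generating function gives $\mathbb EH_n(W)=\varepsilon^nm_n^\delta$. Hence $\mathbb EP(W)=\mathbb E[P(Z)A^\delta]$ for every polynomial $P$, and the Taylor series of $\mathcal E$ is $-\mathbb E[A^\delta\log A]$.

The coefficient of $\varepsilon^{2j}$ is a sum of expectations of products of Hermite polynomials of total degree $2j$. A factor of degree greater than $j$ is orthogonal to the product of the others. This proves the first claim.

For the second claim, add $\mathbb E[A^\delta\log A^\delta]$, which does not depend on $\mu$. We have $A-A^\delta=O(\varepsilon^j)$ and $\mathbb E(A-A^\delta)=0$. Therefore

$$\mathbb E\Big[A^\delta\log\frac{A^\delta}A\Big]=\frac12\mathbb E(A-A^\delta)^2+O(\varepsilon^{2j+1}).$$

Hermite orthogonality gives the formula. ∎

### A.4 Proof of Proposition 2.2

We first record two facts about $M_K$.

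- It determines a configuration up to permutation. Newton's identities determine every one-dimensional projection, and the Cramér–Wold theorem applies.
- It is an immersion at distinct means. If $dM_K(\mu)h=0$, then $\sum_k\langle v,\mu_k\rangle^{n}\langle v,h_k\rangle=0$ for all $v$ and $0\le n<K$. For a dense set of $v$ the projections are distinct, and the Vandermonde system forces $\langle v,h_k\rangle=0$.

**Generic means.** The real Zariski closure $V_j$ of the image of $M_j$ is irreducible, and its dimension is the maximal rank $r_j$ of $dM_j$. Its singular locus is a proper algebraic subset, away from which $V_j$ is an $r_j$-dimensional manifold [12]. So outside a proper algebraic set of configurations, $M_j(\mu^\star)$ is nonsingular and $dM_j(\mu^\star)$ has rank $r_j$. There $M_j$ is a submersion into $V_j$, and its image contains a neighborhood of $M_j(\mu^\star)$ in $V_j$.

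**The case $d=1$.** For $j\le K$, the Vandermonde determinant shows that $M_j$ is a submersion into $\mathbb R^j$.

**Affinely independent means.** The case $j=1$ is immediate. For $j=2$, the image near $M_2(\mu^\star)$ consists of a mean and a covariance matrix of rank exactly $K-1$. This manifold is an orbit of the affine group, so equivariance makes $M_2$ a submersion.

Let $j\ge3$, and let $b_i$ be affine functions with $b_i(\mu_k^\star)=\mathbf 1_{i=k}$. Suppose that $M_3(\mu)=M_3(\mu^\star)$. The second moments place every $\mu_k$ in the affine hull of the true means. Also

$$\sum_kb_i(\mu_k)^2=\sum_kb_i(\mu_k)^3=1,$$

so $(b_i(\mu_k))_k$ is a standard basis vector. Since $\sum_ib_i=1$ on the hull, $\mu$ is a permutation of $\mu^\star$.

Testing $dM_3(\mu^\star)h=0$ against the cubic $b_i(y)^2\langle y-\mu_i^\star,v\rangle$ gives $\langle h_i,v\rangle=0$. Thus $M_j$ is an immersion at $\mu^\star$. It is also proper, because $m_2$ controls $\|\mu\|$. Near $M_j(\mu^\star)$, its image is therefore the embedded image of a neighborhood of $\mu^\star$. ∎

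## Appendix B. Mean estimation under variance misspecification: proofs

### B.1 Proofs of Theorem 3.1 and Corollary 3.2

**Step 1: the threshold.** In the variables $a_k=\mu_k/\tau^2$,

$$\mathcal E=-\mathbb E\log\operatorname{avg}_ke^{\langle Y,a_k\rangle-\tau^2\|a_k\|^2/2}.$$

For $a\ne0$, this is continuous and strictly increasing in $\tau$. Jensen's inequality and Hoeffding's lemma give

$$\mathcal E\ge-\log\operatorname{avg}_ke^{(\sigma^2+R^2-\tau^2)\|a_k\|^2/2},$$

which is nonnegative for $\tau^2\ge\sigma^2+R^2$. For $0<\tau^2<\sigma^2+\lambda_1$, the quadratic part of (A.2) takes negative values. At $\tau=0$, moving one of the coincident means lowers $F_0$. This proves the first assertions of the theorem.

**Step 2: the jump.** Suppose $\Lambda>0$, and choose a centered $x\in E^K$ with $\langle T^\star,T(x)\rangle>0$. At $\tau^2=\sigma^2+\lambda_1$, the quadratic part of (A.2) vanishes along $tx$, and the cubic part is negative for $t>0$. Thus $0$ is not a local minimum, and $\tau_c^2>\sigma^2+\lambda_1$.

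For $\tau$ near $\tau_c$, the quadratic part is then uniformly positive definite. So $\mathcal E\ge0$ on a fixed ball around $0$. For $\tau<\tau_c$ every minimizer has $\mathcal E<0$, and hence lies outside that ball.

**Step 3: the size of the gap.** Write $\tau^2=\sigma^2+\lambda_1+\eta$ and let $\sigma\to\infty$. For $\eta=h\sigma^{-4}$ and a centered $x\in E^K$, Lemma A.2 gives

$$\tau^{12}\,\mathcal E(tx/\tau^2)\to\frac h2\operatorname{tr}S(x)\,t^2-\frac{\langle T^\star,T(x)\rangle}6\,t^3+\frac{\|S(x)\|^2}4\,t^4.$$

If $h<\Lambda/18$, this is negative for suitable $x$ and $t$. That proves the lower bound on $\tau_c$.

Conversely, suppose $\eta>0$ and $\tau<\tau_c$. Then $\eta\le R^2$, so (A.1) and Lemma A.2 apply to $\hat\mu$. Put $S=S(\hat\mu)$, and let $w$ be the trace of $S$ on $E^\perp$. The spectral gap of $\Sigma$ gives

$$-\langle S,\Sigma+\delta I\rangle\ge\eta\operatorname{tr}S+cw.$$

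Projecting the centered means onto $E$ gives

$$|\langle T^\star,T(\hat\mu)\rangle|\le\sqrt{\Lambda\operatorname{tr}S}\,\|S\|+C\|S\|\sqrt w.$$

Also $C\tau^{-2}\|S\|\sqrt w\le cw/2+O(\tau^{-4})\|S\|^2$. Since $\mathcal E(\hat\mu)<0$, we obtain

$$0>\frac\eta2\operatorname{tr}S-\frac{\sqrt{\Lambda\operatorname{tr}S}\,\|S\|}{6\tau^2}+\Big(\frac14+o(1)\Big)\|S\|^2.$$

This quadratic form in $(\sqrt{\operatorname{tr}S},\|S\|)$ must have positive discriminant. Hence $\eta\le(\Lambda+o(1))/(18\tau^4)$, which completes the proof of the theorem.

**Step 4: the corollary.** For $K=2$ we have $R^2=\lambda_1=\operatorname{tr}\Sigma$.

Wilkins' inequality [13] states that $K$ real numbers with mean zero satisfy

$$|\operatorname{avg}_k x_k^3|\le\frac{K-2}{\sqrt{K-1}}\,(\operatorname{avg}_k x_k^2)^{3/2},$$

with equality when $K-1$ of them coincide. This gives $\Lambda$ when $\dim E=1$.

For a regular simplex, every unit $v\in E$ has $\mathbb E\langle X,v\rangle^2=R^2/(K-1)$. Hence $|\mathbb E\langle X,v\rangle^3|\le\theta:=R^3(K-2)/(K-1)^2$, and

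$$\langle T^\star,T(x)\rangle^2\le\theta^2(\operatorname{avg}_k\|x_k\|^3)^2\le\theta^2\operatorname{tr}S(x)\operatorname{avg}_k\|x_k\|^4.$$

The rows of the Gram matrix of $x$ sum to zero. Cauchy–Schwarz in each row gives $\operatorname{avg}_k\|x_k\|^4\le(K-1)\|S(x)\|^2$. Thus $\Lambda\le(K-1)\theta^2$, with equality at $x=\mu^\star$. ∎

### B.2 Proof of Theorem 3.3

**Step 1: the fitted covariance.** Put $S=S(\hat\mu)$, $\Sigma_\delta=\Sigma+\delta I$ and $L=1+|\delta|$. By (A.1), Lemma A.2 applies to $\hat\mu$. The inequality $\mathcal E(\hat\mu)\le0$ gives $\|S\|=O(L)$. Therefore

$$\tau^4\mathcal E(\hat\mu)=\big(\tfrac12+o(1)\big)\tau^2\|\operatorname{avg}_k\hat\mu_k\|^2+\tfrac14\big(\|S-\Sigma_\delta\|^2-\|\Sigma_\delta\|^2\big)+o(L^2).$$

Every positive semidefinite matrix of rank at most $q$ is the covariance of a centered configuration. Choose the one obtained from $\Sigma_\delta$ by keeping the positive parts of its top $q$ eigenvalues. The same expansion applies to this competitor. Comparing values and using the Hoffman–Wielandt inequality yields

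$$\tau^2\|\operatorname{avg}_k\hat\mu_k\|^2+\sum_{i\le q}\big(\lambda_i(S)-(\lambda_i+\delta)_+\big)^2=o(L^2).$$

This proves part 1. Its last assertion follows from $|\mathrm{Err}-\|\hat\mu\||\le\|\mu^\star\|$.

**Step 2: defects bounded away from zero.** If $\delta<-R^2$, then $\hat\mu=0$ by Theorem 3.1. Any other sequence with $\sigma\to\infty$ and $|\delta|\ge\eta$ has a subsequence of one of three kinds.

- If $\rho\to\rho_0<1$, then $\hat\mu/\sigma$ is bounded and its limit points minimize the pure-noise objective. These minimizers are nonzero, by the quadratic term of (A.2) if $\rho_0>0$ and by splitting coincident means if $\rho_0=0$. So $\mathrm{Err}\asymp\sigma\asymp\sqrt\delta$.
- If $\rho\to1$ and $\delta\to\infty$, part 1 applies.
- If $\delta\to\delta_\infty\in\mathbb R\setminus\{0\}$, part 1 gives $\|\hat\mu\|^2/K\to\sum_{i\le q}(\lambda_i+\delta_\infty)_+$. This differs from $\sum_{i\le q}\lambda_i=\|\mu^\star\|^2/K$, so $\mathrm{Err}\asymp1$.

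Thus the ratio of $\mathrm{Err}$ to the claimed rate cannot tend to $0$ or $\infty$ along any sequence. This proves part 2.

**Step 3: the lower bound for small defects.** By part 1, minimizers are uniformly bounded for small $|\delta|$ and large $\sigma$. Define

$$G(\mu,\delta,\varepsilon)=\varepsilon^{-4}\,\frac d{dt}\Big|_{t=0}\mathcal E\big(\bar\mu+e^t(\mu-\bar\mu)\big).$$

Since $Q_1$ depends on $\mu$ only through $\bar\mu$, the function $G$ extends smoothly to $\varepsilon=0$. Lemma A.3 gives $G(\mu^\star,\delta,0)=-\delta\operatorname{tr}\Sigma$. Correct specification gives $G(\mu^\star,0,\varepsilon)=0$.

Hence $|G(\mu^\star,\delta,\varepsilon)|\ge\frac12|\delta|\operatorname{tr}\Sigma$ for small $\delta$ and $\varepsilon$. But $G$ vanishes at every permutation of $\hat\mu$ and is Lipschitz on bounded sets. So $\mathrm{Err}\gtrsim|\delta|$.

**Step 4: localization for regular means.** Let $\delta_n,\varepsilon_n\to0$, with no condition on their relative rates, and suppose $\hat\mu^n\to\mu^\infty$. We show by induction on $j\le K$ that $M_j(\mu^\infty)=M_j(\mu^\star)$.

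Assume this for $j-1$. By regularity, $M_{j-1}(\hat\mu^n)$ eventually lies in $N_{j-1}$. The submersion theorem then provides $\nu^n\to\mu^\star$ with $M_{j-1}(\nu^n)=M_{j-1}(\hat\mu^n)$. For $j=1$, take $\nu^n=\mu^\star$.

In the inequality $\mathcal E(\hat\mu^n)\le\mathcal E(\nu^n)$, the coefficients $Q_1,\dots,Q_{j-1}$ cancel exactly. Dividing by $\varepsilon_n^{2j}$ and passing to the limit gives $Q_j(\mu^\infty,0)\le Q_j(\mu^\star,0)$. By Lemma A.3, $m_j(\mu^\infty)=m_j(\mu^\star)$.

Since $M_K$ determines the configuration, all minimizers approach the permutations of $\mu^\star$ as $(\delta,\varepsilon)\to0$.

**Step 5: the implicit function theorem.** By regularity, the projections $N_j\to N_{j-1}$ are submersions at the true moments, and $M_K$ is a local diffeomorphism onto $N_K$. We may therefore choose local coordinates $u=(u_1,\dots,u_K)$ centered at $\mu^\star$ such that $(u_1,\dots,u_j)$ are coordinates on $N_j$. Some blocks may be empty.

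The coefficient $Q_i$ does not depend on $u_j$ for $i<j$. Hence

$$G_j(u,\delta,\varepsilon)=\varepsilon^{-2j}\nabla_{u_j}\mathcal E$$

extends smoothly to $\varepsilon=0$, where it equals $\nabla_{u_j}Q_j$.

At $(0,0,0)$, the Jacobian of $(G_j)_j$ in $u$ is block triangular. By Lemma A.3, its diagonal blocks are $(\partial_{u_j}m_j)^\top(\partial_{u_j}m_j)/j!$. They are positive definite, because $M_j$ is an immersion in $u_j$ while $M_{j-1}$ does not depend on $u_j$.

The stationarity equations thus have a unique local solution $u(\delta,\varepsilon)$. It is smooth and even in $\varepsilon$, and $u(0,\varepsilon)=0$. By Step 4 it is the global minimizer up to permutation. Taylor's theorem gives the stated expansion, and Step 3 gives $V\ne0$. ∎

### B.3 Proof of Theorem 3.4

Part 1 follows from Theorem 3.3, since $\delta=(1-\rho^2)\sigma^2$.

For part 2, we have $\delta\to0$, so $\hat\mu$ is bounded. Put $p=p_{\mu^\star,\sigma}$ and $\hat p=p_{\hat\mu,\tau}$. Minimality and joint convexity of the divergence give

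$$\int(\sqrt p-\sqrt{\hat p})^2\le D_{\rm KL}(p\|\hat p)\le D_{\rm KL}\big(\mathcal N(0,\sigma^2I)\,\|\,\mathcal N(0,\tau^2I)\big)=O\big((1-\rho^2)^2\big).$$

For $j\le K$, the entries of $H_j(y/\tau)$ have bounded second moments under both laws. By Cauchy–Schwarz,

$$\varepsilon^j\|m_j(\hat\mu)-m_j^\delta\|=\Big\|\int H_j(y/\tau)(\hat p-p)\,dy\Big\|=O(|1-\rho^2|)=o(\varepsilon^K).$$

Thus $M_K(\hat\mu)\to M_K(\mu^\star)$, and $\mathrm{Err}\to0$.

For part 3, put $\kappa=\delta\varepsilon^2\sim t\varepsilon^{2j}$. Since $j\ge2$, we have $\delta\to0$. Suppose for contradiction that $\hat\mu\to\mu^\star$ along a sequence, after relabeling.

**Step 1: separating the transverse coordinates.** Write $\mu_k=(x_k,\tau z_k)$ with $z_k\in\mathbb R^{d-1}$. Let $\mathcal E^{(1)}(x)$ be the objective of the one-dimensional model, with rescaled observation $W$ and responsibilities $\gamma_k\propto e^{\varepsilon Wx_k-\varepsilon^2x_k^2/2}$. Then $\mathcal E=\mathcal E^{(1)}(x)+\mathcal D(x,z)$, where

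$$\mathcal D(x,z)=-\mathbb E\log\sum_k\gamma_k\,e^{\sqrt{1+\kappa}\,\langle Z',z_k\rangle-\|z_k\|^2/2}$$

and $Z'\sim\mathcal N(0,I_{d-1})$ is independent of $W$.

Put $N=\mathbb E\|\sum_k\gamma_kz_k\|^2$. The function $\mathcal D$ is even in $z$, and its quadratic part is

$$\tfrac12(1+\kappa)N-\tfrac12\kappa\sum_k(\mathbb E\gamma_k)\|z_k\|^2.$$

For bounded $x$, we have $\gamma_k\to1/K$ in probability. The quartic part therefore converges to the one computed in Lemma A.2. Moreover, $\|\bar z\|\le\sqrt N+o(\|z\|)$, and $\|z\|^4\lesssim N+\|S(z)\|^2$ for small $z$. So as $\varepsilon,z\to0$,

$$\mathcal D=\big(\tfrac12+o(1)\big)N-\big(\tfrac12+o(1)\big)\kappa\operatorname{avg}_k\|z_k\|^2+\big(\tfrac14+o(1)\big)\|S(z)\|^2.\tag{B.1}$$

At a minimizer $(\hat x,\hat z)$ we have $\mathcal D\le0$, by comparison with $z=0$. Hence $\|\hat z\|^2=O(\kappa)$ and $N=O(\kappa^2)$.

**Step 2: the limiting transverse gain.** Write $z=\varepsilon^j\zeta$ with $\zeta$ bounded, and put $c_n=\varepsilon^{n-j}\operatorname{avg}_kx_k^n\zeta_k$. The Hermite generating function gives, locally uniformly in $w$,

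$$\varepsilon^{-j}\sum_k\gamma_k(w)\zeta_k=(1+o(1))\Big(\sum_{n=0}^j\frac{c_n}{n!}H_n(w)+o(1)\Big).\tag{B.2}$$

At the minimizers, the left side has bounded second moment. The density of $W$ converges locally uniformly to the standard Gaussian density. Equivalence of norms on polynomials of degree at most $j$ shows that the $c_n$ are bounded.

Pass to a subsequence along which the $c_n$ converge and $\zeta\to\zeta^\infty$. Then $\operatorname{avg}_k(x_k^\star)^n\zeta_k^\infty=0$ for $n<j$. By Fatou's lemma and Hermite orthogonality,

$$\liminf\varepsilon^{-4j}N\ge\frac1{j!}\big\|\operatorname{avg}_k(x_k^\star)^j\zeta^\infty_k\big\|^2.$$

Conversely, suppose $(x,\zeta)$ converges and $c_n=0$ exactly for all $n<j$. Taylor's theorem then bounds the left side of (B.2) by $Ce^{C|w|}$. By dominated convergence, $\varepsilon^{-4j}N$ tends to the limit of $\|c_j\|^2/j!$.

In view of (B.1), the limiting problem at a point $x$ with distinct entries is to minimize

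$$\frac{\|\operatorname{avg}_kx_k^j\zeta_k\|^2}{2\cdot j!}-\frac t2\operatorname{avg}_k\|\zeta_k\|^2+\frac14\|S(\zeta)\|^2.\tag{B.3}$$

The constraint is that each of the $d-1$ coordinate vectors $\zeta^{(i)}\in\mathbb R^K$ lies in $U_x$. Here $U_x$ is the orthogonal complement of $1,x,\dots,x^{j-1}$ for the inner product $\operatorname{avg}_k$.

Since $\dim U_x=K-j\le d-1$, the operator $A=\sum_i\zeta^{(i)}\otimes\zeta^{(i)}$ ranges over all positive semidefinite operators on $U_x$. Let $P$ be the projection of $x^j$ onto $U_x$. Its squared norm is $h_j(x)$. Then (B.3) equals

$$\tfrac14\|A\|^2-\tfrac12\langle A,\ tI-P\otimes P/j!\rangle.$$

Its minimum is $-\Psi(x)$, where

$$\Psi(x)=\frac14\Big[(K-j-1)t^2+\Big(t-\frac{h_j(x)}{j!}\Big)_+^2\Big].$$

We conclude that $\liminf\varepsilon^{-4j}\mathcal D(\hat x,\hat z)\ge-\Psi(x^\star)$. Also, $U_x$ varies continuously with $x$. So whenever $x\to x'$ and $x'$ has distinct entries, some choice of $z$ gives $\varepsilon^{-4j}\mathcal D(x,z)\to-\Psi(x')$.

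**Step 3: a better configuration.** Fix a small $\alpha>0$. The first $K$ moments are local coordinates at $x^\star$, and $2j\le K$. Let $\tilde x$ have the same moments as $\hat x$ up to order $K$, except that $m_{2j}$ is smaller by $\alpha$. Then $\tilde x\to x'$ for some $x'$ with distinct entries.

For a monic polynomial $P$ of degree $j$, the average $\operatorname{avg}_kP(x_k)^2$ is $m_{2j}$ plus a combination of lower moments. Hence $h_j(x')=h_j(x^\star)-\alpha$.

Lemma A.3 gives

$$\varepsilon^{-4j}\big(\mathcal E^{(1)}(\tilde x)-\mathcal E^{(1)}(\hat x)\big)\to\frac{\alpha^2}{2\cdot(2j)!}.$$

Minimality of $\hat\mu$ and Step 2 now imply

$$\frac{\alpha^2}{2\cdot(2j)!}\ \ge\ \Psi(x')-\Psi(x^\star)\ \ge\ \frac\alpha{2\cdot j!}\Big(t-\frac{h_j(x^\star)}{j!}\Big).$$

This is false for small $\alpha$. ∎

### B.4 Proof of Theorem 3.5

**Step 1: localization.** By (2.1), $F_0(\hat\mu)\le d\sigma^2+2\tau^2\log K$. Hence $\mathbb E\min_k\|X-\hat\mu_k\|^2=O(s^2)$, and after relabeling $\|\hat\mu-\mu^\star\|=O(s)$.

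**Step 2: linearization.** We claim that

$$Dg=-I+O(e^{-c/s^2})\qquad\text{on }\{\max_k\|\mu_k-\mu^\star_k\|\le\Delta/8\},\tag{B.4}$$

uniformly in $\rho>0$. The blocks of $Dg$ are

$$-K\,\mathbb E[\gamma_k]\,\mathbf 1_{k=j}I+\frac K{\tau^2}\,\mathbb E\big[\gamma_k(\mathbf 1_{k=j}-\gamma_j)(Y-\mu_k)(Y-\mu_j)^\top\big].$$

On the event $\|Y-X\|\le\Delta/8$, every wrong label has responsibility at most $e^{-\Delta^2/(4\tau^2)}$. Off this event, the conditional density of $Y$ is at most $Ce^{-c/\sigma^2}$ times that of $\mathcal N(X,2\sigma^2I)$. In particular, $K\mathbb E\gamma_k=1+O(e^{-c/s^2})$.

For $k\ne j$ we also have $\gamma_k\gamma_j\le e^{-|U|/\tau^2}$, where $U=\langle Y-(\mu_k+\mu_j)/2,\mu_k-\mu_j\rangle$. Under $\mathcal N(X,2\sigma^2I)$ weighted by $1+\|y\|^2$, the variable $U$ has density $O(1/\sigma)$. Therefore

$$\tau^{-2}\,\mathbb E[\gamma_k\gamma_j(1+\|Y\|^2)]\lesssim\tau^{-2}e^{-c/\tau^2}+\sigma^{-1}e^{-c/\sigma^2}.$$

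This proves (B.4). The resulting Lipschitz bound for $\mu\mapsto g(\mu)+\mu$ passes to $\tau=0$ by pointwise convergence. Since $g(\hat\mu)=0$,

$$\hat\mu-\mu^\star=g(\mu^\star)+O\big(e^{-c/s^2}\|g(\mu^\star)\|\big).\tag{B.5}$$

**Step 3: reduction to pairs.** Let $\phi_k$ be the density of $\mathcal N(\mu_k^\star,\sigma^2I)$. Put

$$u_{kj}=\log\frac{\phi_k}{\phi_j},\qquad \gamma_k^{(b)}=\frac{\phi_k^b}{\sum_\ell\phi_\ell^b},\qquad \beta=\rho^{-2}\in(0,\infty].$$

We have $\partial_b\gamma_k^{(b)}=\sum_j\gamma_k^{(b)}\gamma_j^{(b)}u_{kj}$, and $g(\mu^\star)=0$ when $\beta=1$. Hence

$$g_k(\mu^\star)=\sum_{j\ne k}\int_1^\beta\!\!\int\Big(\sum_\ell\phi_\ell\Big)\gamma_k^{(b)}\gamma_j^{(b)}\,u_{kj}\,(y-\mu_k^\star)\,dy\,db.\tag{B.6}$$

In the term indexed by $j$, delete all components other than $k$ and $j$. Let $D=\Delta_{kj}$ and $e=(\mu_k^\star-\mu_j^\star)/D$. By reflection symmetry, the term becomes

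$$\mathbb E\Big[\xi\Big(\tanh\frac{D\xi}{2\tau^2}-\tanh\frac{D\xi}{2\sigma^2}\Big)\Big]e=f(D)\,e,\tag{B.7}$$

where we used $\mathbb E[\xi\tanh(D\xi/(2\sigma^2))]=D/2$.

For $K=2$ nothing has been deleted. For $K\ge3$, we bound the change in the weight $(\sum_\ell\phi_\ell)\gamma_k^{(b)}\gamma_j^{(b)}$. Let $p_1\ge p_2$ be the two values $\phi_k(y),\phi_j(y)$, and let $p_3$ be the largest remaining $\phi_\ell(y)$. Up to a constant, the change is at most

$$
\begin{cases}
p_1(p_2/p_1)^b(p_3/p_1)^{\min(b,1)}, & p_3\le p_1,\\
p_1(p_2/p_1)^b+p_3(p_1p_2/p_3^2)^b, & p_3>p_1.
\end{cases}
$$

Put $a=\min(b,\frac12)$, and let $\psi_1\ge\psi_2\ge\psi_3$ be $p_1,p_2,p_3$ in decreasing order. Each displayed term is at most

$$\psi_1^{1-2a}\psi_2^a\psi_3^a\,e^{-(b-a)|u_{kj}|}\le\psi_1^{1-3a/2}\psi_2^a\psi_3^{a/2}\,e^{-(b-a)|u_{kj}|}.$$

For a probability vector $\theta$, completing the square shows that $\prod_i\phi_i^{\theta_i}$ equals the density of $\mathcal N(\sum_i\theta_i\mu_i^\star,\sigma^2I)$ multiplied by

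$$\exp\Big(-\frac1{2\sigma^2}\sum_{i<\ell}\theta_i\theta_\ell\Delta_{i\ell}^2\Big).$$

For $\theta=(1-3a/2,\,a,\,a/2)$ we have $\sum_{i<\ell}\theta_i\theta_\ell\ge a(1-a)+a/8$.

Under each such Gaussian weighted by $\|y-\mu_k^\star\|$, the variable $u_{kj}$ has first absolute moment $O(\sigma^{-2})$ and density $O(\sigma)$. Use the first fact for $b\le1$ and the second for $b\ge1$. Summing over ordered triples, the error in the inner integral of (B.6) is at most

$$C\sigma^{-2}\min(1,b^{-2})\exp\Big(-\frac{\Delta^2}{2\sigma^2}\Big[a(1-a)+\frac a8\Big]\Big).$$

The bracket has derivative at least $1/8$ on $[0,\frac12]$. Integrating in $b$, the total error is at most a constant times

$$
\begin{cases}
|1-\rho^2|\,\sigma^{-2}\,e^{-5\Delta^2/(32\sigma^2)}, & \rho^2\le2,\\[2pt]
e^{-\Delta^2\beta(1-\beta)/(2\sigma^2)}\,e^{-\Delta^2/(32\tau^2)}, & \rho^2>2.
\end{cases}
$$

In the second case, $\beta(1-\beta)/\sigma^2=(\tau^2-\sigma^2)/\tau^4$ and $\sigma+1-2/\rho^2\gtrsim\tau$. So in both cases the error is $O(e^{-c/s^2}B)$.

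**Step 4: the size of the pair interaction.** Substituting $u=D\xi/\sigma^2$ in (B.7) gives

$$f(D)=\frac{2\sigma^3e^{-D^2/(8\sigma^2)}}{D^2\sqrt{2\pi}}\int_0^\infty u\,\frac{\sinh((\beta-1)u/2)}{\cosh(\beta u/2)}\,e^{-\sigma^2u^2/(2D^2)}\,du.$$

The hyperbolic ratio has the sign of $\beta-1$. Within a factor of two, its absolute value is

$$e^{(1/2-\min(\beta,1))u}\big(1-e^{-|\beta-1|u}\big).$$

For $\sigma\le1$, the absolute value of the integral is therefore comparable to

$$
\begin{cases}
\min(\beta-1,1), & \beta\ge1,\\[2pt]
(1-\beta)\,(\sigma+\beta-\tfrac12)^{-2}, & \tfrac12\le\beta\le1,\\[2pt]
\sigma^{-3}(\sigma+\tfrac12-\beta)\,e^{D^2(1/2-\beta)^2/(2\sigma^2)}, & \beta\le\tfrac12.
\end{cases}
$$

The last case follows by completing the square. Thus $|f(\Delta)|\asymp B$, and $|f(\Delta_{kj})|\lesssim B$ for every pair. Together with (B.5) and Step 3, this proves (3.1).

The inner product of the main term in (3.1) with $\mu^\star$ is $\sum_{k<j}f(\Delta_{kj})\Delta_{kj}$. All summands have the same sign, so the main term has norm $\asymp B$. Hence $\mathrm{Err}\asymp B$ whenever $s\le s_0$, for some $s_0>0$.

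**Step 5: fitted variances that are not small.** Let $\tau\ge s_0$ and $\sigma\le s_0/2$. Then $B\asymp1$. If $\tau^2>\sigma^2+R^2$, then $\hat\mu=0$. Otherwise $\tau$ stays in a compact set, and Lemma A.1 applies as $\sigma\to0$.

At $\sigma=0$,

$$g_k(\mu^\star)=\sum_j\gamma_k(\mu_j^\star)(\mu_j^\star-\mu_k^\star).$$

This is nonzero when $\mu_k^\star$ is a vertex of the convex hull of the means. So $\mu^\star$ does not minimize the limiting objective. For small $\sigma$, minimizers are thus bounded and stay away from the permutations of $\mu^\star$. Hence $\mathrm{Err}\asymp1$. ∎

### B.5 Proof of Theorem 3.6

Cases 1 and 2 follow from Theorems 3.5 and 3.3. By Proposition 2.2, it remains to treat $\sigma\in[\sigma_0,\sigma_1]$, where $B\asymp\min(|\delta|,1)$. By Theorem 3.1 we may assume $\tau^2\le\sigma^2+R^2$. The parameters then lie in a compact set, and minimizers are uniformly bounded by Lemma A.1.

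**Upper bound.** As $\delta\to0$, minimizers approach the permutations of $\mu^\star$, uniformly in $\sigma$. At $\delta=0$, the Hessian at $\mu^\star$ is the Fisher information. It is positive definite, because the coordinates of the functions $(y-\mu_k^\star)\phi_k(y)$ are linearly independent. Therefore, for small $|\delta|$,

$$\mathrm{Err}\asymp\|g(\mu^\star)\|=O(|\delta|).\tag{B.8}$$

This proves the upper bound on $[\sigma_0,\sigma_1]$ for every configuration.

**Lower bound.** Affinely independent means lie on a sphere, with center $y_0$ and radius $r$, say. Put $\ell_k=\langle Y-y_0,\mu_k^\star-y_0\rangle$. At $\mu=\mu^\star$ we have $\gamma_k\propto e^{\ell_k/\tau^2}$, and

$$\operatorname{avg}_k\langle g_k(\mu^\star),\mu_k^\star-y_0\rangle=\mathbb E\sum_k\gamma_k\ell_k-r^2.$$

The right side vanishes at $\tau=\sigma$. Its derivative with respect to $\tau^{-2}$ is $\mathbb E\operatorname{Var}_\gamma(\ell)>0$.

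Consequently $\|g(\mu^\star)\|\gtrsim|\delta|$ for small $\delta$, and (B.8) gives the lower bound there. Also $g(\mu^\star)\ne0$ for every $\tau\ne\sigma$, including $\tau=0$. So $\mu^\star$ is never a minimizer when $\delta\ne0$. Lemma A.1 then bounds $\mathrm{Err}$ away from zero on the rest of the compact parameter set. ∎

## References

[1] V. Serov, A. Balanov and T. Bendory. The interplay of signal-to-noise ratio and variance misspecification in Gaussian mixtures. arXiv:2605.02448, 2026.

[2] H. White. Maximum likelihood estimation of misspecified models. *Econometrica* 50, 1982.

[3] R. Dwivedi, N. Ho, K. Khamaru, M. J. Wainwright and M. I. Jordan. Theoretical guarantees for EM under misspecified Gaussian mixture models. *NeurIPS*, 2018.

[4] K. Rose, E. Gurewitz and G. C. Fox. Statistical mechanics and phase transitions in clustering. *Physical Review Letters* 65, 1990.

[5] F. de J. Felix Arredondo, M. A. Ucan Puc and C. Astengo Nouguez. K-means as the zero-temperature limit of normalized RBF assignments: rates, trajectories, and exact recovery with Entmax. arXiv:2603.04625, 2026.

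[6] B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Annals of Statistics* 11, 1983.

[7] W. Wang and D. Gündüz. Rate-distortion theory of Gaussian mixtures via posterior label sampling. arXiv:2610.15549, 2026.

[8] A. S. Bandeira, J. Niles-Weed and P. Rigollet. Optimal rates of estimation for multi-reference alignment. *Mathematical Statistics and Learning* 2, 2020.

[9] A. Katsevich and A. S. Bandeira. Likelihood maximization and moment matching in low SNR Gaussian mixture models. arXiv:2006.15202, 2020.

[10] Z. Fan, Y. Sun, T. Wang and Y. Wu. Likelihood landscape and maximum likelihood estimation for the discrete orbit recovery model. *Communications on Pure and Applied Mathematics* 76, 2023.

[11] Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics* 48, 2020.

[12] J. Bochnak, M. Coste and M.-F. Roy. *Real Algebraic Geometry*, Chapters 2–3. Springer, 1998.

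[13] J. E. Wilkins. A note on skewness and kurtosis. *Annals of Mathematical Statistics* 15, 1944.
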